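# A Short Convergence Proof for Partial-Sharing Private Distributed Learning, With Two Corrections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial-sharing private distributed learning (PPDL) combines least mean-square adaptation with a consensus filter that transmits only some entries of a masked estimate. Its convergence theory, due to Gogineni, Moradi, Venkategowda, and Werner, consists of four theorems. We replace their proofs by one Cauchy–Schwarz inequality and one matrix identity. As in the original analysis, we assume temporally independent data, independent random entry selection, positive definite input correlation matrices, and, at second order, a small-step-size approximation. We recover the full step-size ranges for mean and mean-square convergence whenever the noise-free consensus filter preserves agreement among the agents, which the original proofs presuppose. This property holds for noise injection and for state decomposition with an additive split. Two original claims are false as stated, and we give counterexamples and corrections. First, the step-size condition for mean convergence need not be necessary on a fixed network, although it is for an agreement-preserving filter with a common input correlation matrix. Second, decomposition with the original multiplicative split can diverge inside the stated ranges. For each step size in those ranges, it converges, with a bounded bias, once the number of consensus iterations is large enough.**

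***Index Terms*—Average consensus, distributed learning, mean-square stability, partial sharing, state decomposition.**

## I. Introduction

Agents that learn over a network spend energy on every message, and every message discloses something about their data. Partial diffusion lowers the first cost by transmitting a subset of the entries of each estimate [2]. Noise injection [3], state decomposition [4], and their combination [5] address the second. Gogineni *et al.* [1] joined these techniques in two PPDL algorithms. Their main convergence result [1, Theorems 1–4] asserts that each algorithm converges in the mean if and only if

$$0<\mu<2/\lambda_{\max},\tag{1}$$

and that, under a small-step-size approximation, its mean-square deviation (MSD) is stable if

$$0<\mu<1/\lambda_{\max}.\tag{2}$$

Here $\mu$ is the step size, and $\lambda_{\max}$ is the largest eigenvalue of the agents' input correlation matrices.

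The proofs in [1] follow the framework of [2], [6]. For each algorithm, they evaluate moments of the consensus matrices, vectorize a variance relation through block Kronecker products, and apply properties of the block maximum norm. A shorter row-sum argument is available when agents exchange whole vectors with random neighbors [7], but it also passes through a Kronecker representation. Another approach, due to Chen and Sayed [8] and developed for random combination matrices by Zhao and Sayed [9], controls the largest mean-square error among the agents by convexity. It gives step-size conditions that involve the gradient noise. It does not apply directly to the approximate recursion behind (2), whose linear part need not preserve positive semidefiniteness.

This paper takes the error measure and the convexity idea from [8], [9] and applies them entry by entry. The additional step is to write the second-order recursion as the average of two terms, each containing a single first-order adaptation step of size $2\mu$. One inequality then gives both ranges for both algorithms. We need no vectorization, no Kronecker calculus, and no evaluation of consensus moments or noise covariances. At first order, the argument is close to that of [1]; the main saving is at second order.

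The assertions of [1] cannot all be proved literally, because some are false. Under the assumptions of Section IV, we establish the following.

- **Noise injection, and decomposition with an additive split.** Conditions (1) and (2) are sufficient for every number of consensus iterations. Condition (1) is also necessary if the agents have the same input correlation matrix. Without that restriction, necessity can fail on a fixed network.
- **Decomposition with the multiplicative split of [1].** Neither condition is sufficient in general. For each fixed step size in the respective range, convergence is restored by sufficiently many consensus iterations, up to a bias that we bound.

The privacy results and closed-form performance expressions of [1] are not considered here. Sections II and III describe the model and the algorithms. Section IV contains the proofs and counterexamples, and Section V concludes.

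*Mathematical notation:* Bold letters denote vectors and matrices, $\mathbf 1$ is the all-ones vector, and $\mathrm{col}\{\cdot\}$ stacks its arguments. The Euclidean and spectral norms are written $\|\cdot\|$. For a random or deterministic vector $\mathbf z=\mathrm{col}\{\mathbf z_1,\dots,\mathbf z_K\}$ with blocks in $\mathbb R^L$, we set

$$\|\mathbf z\|_{\rm ms}=\max_k\big(\mathrm E\|\mathbf z_k\|^2\big)^{1/2}.$$

## II. Background and Problem Formulation

A connected network of $K$ agents estimates $\mathbf w^\star\in\mathbb R^L$. At time $n$, agent $k$ observes an input $\mathbf x_{k,n}$ and a noisy response $y_{k,n}=\mathbf x_{k,n}^{\mathsf T}\mathbf w^\star+v_{k,n}$. With $\mu>0$, it forms

$$\boldsymbol\psi_{k,n+1}=\mathbf w_{k,n}+\mu\,\mathbf x_{k,n}\big(y_{k,n}-\mathbf x_{k,n}^{\mathsf T}\mathbf w_{k,n}\big).\tag{3}$$

The agents then run $M\ge1$ consensus iterations to obtain $\mathbf w_{k,n+1}$. In iteration $i$, a diagonal $0$–$1$ matrix $\mathbf S_{n,i}$, common to all agents, selects the transmitted entries. The initial estimates are deterministic.

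We write $\mathbf w_n$, $\boldsymbol\psi_n$, and $\mathbf v_n$ for the quantities stacked over the agents. We also set $\mathbf w^\star_{\rm net}=\mathrm{col}\{\mathbf w^\star,\dots,\mathbf w^\star\}$ and $\mathbf X_n=\mathrm{blockdiag}\{\mathbf x_{k,n}\}$.

## III. Partial Sharing Private Distributed Learning Strategies

Both consensus filters act separately on each of the $L$ entries. Fix one entry, and let $s_i\in\{0,1\}$ indicate whether it is shared in iteration $i$. Apart from additive noise, the filter multiplies the $K$ values of this entry by a matrix $\mathbf V(s_1,\dots,s_M)$, which we now identify.

### A. Noise Injection-based PPDL

Agent $k$ starts from $\mathbf h_k=\boldsymbol\psi_{k,n+1}$. In each iteration, it adds a zero-mean perturbation to obtain $\hat{\mathbf h}_k$ and updates

$$\mathbf h_k\leftarrow\hat{\mathbf h}_k+\sum_l a_{lk}\mathbf S_{n,i}(\hat{\mathbf h}_l-\hat{\mathbf h}_k).$$

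The weights $\mathbf A=[a_{lk}]$ are nonnegative, vanish outside the neighborhoods, and satisfy $\sum_l a_{lk}=1$. The output is the final $\mathbf h_k$. Hence

$$\mathbf V=(\mathbf A^{\mathsf T})^{s_1+\dots+s_M},$$

which is nonnegative and has unit row sums.

### B. Decomposition and Noise Injection-based PPDL

Agent $k$ splits its estimate into public and private substates

$$\boldsymbol\alpha_k=(1+t)\boldsymbol\psi_{k,n+1}+\boldsymbol\zeta_{k,n},\qquad \boldsymbol\beta_k=(1-t)\boldsymbol\psi_{k,n+1}-\boldsymbol\zeta_{k,n},$$

where $t\in[-1,1]$ is a constant and $\boldsymbol\zeta_{k,n}$ is a zero-mean mask. We call the split *additive* if $t=0$, and *multiplicative* if $t\ne0$ and $\boldsymbol\zeta_{k,n}=\mathbf 0$. Both satisfy the general splitting rule [1, (10)]. The analysis in [1, (46)] uses a multiplicative split with $t\in(0,1)$, while [1, Sec. II-B] uses the opposite sign.

With $\hat{\boldsymbol\alpha}_k$ denoting the perturbed public substate, each iteration performs the simultaneous updates

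$$\begin{aligned}
\boldsymbol\alpha_k&\leftarrow\boldsymbol\alpha_k+\varepsilon\delta_k(\boldsymbol\beta_k-\boldsymbol\alpha_k)+\varepsilon\sum_l\gamma_{lk}\big(\mathbf S_{n,i}\hat{\boldsymbol\alpha}_l+(\mathbf I-\mathbf S_{n,i})\hat{\boldsymbol\alpha}_k-\boldsymbol\alpha_k\big),\\
\boldsymbol\beta_k&\leftarrow\boldsymbol\beta_k+\varepsilon\delta_k(\boldsymbol\alpha_k-\boldsymbol\beta_k).
\end{aligned}$$

The output is the final $\boldsymbol\alpha_k$. The weights $\gamma_{lk}=\gamma_{kl}$ lie in $(0,1)$ on the edges and vanish elsewhere, $\delta_k\in(0,1)$, and $0<\varepsilon\le1/(1+\max_k\sum_l\gamma_{lk})$. Let $\boldsymbol\Lambda$ be the Laplacian of the weights $\gamma_{lk}$, and let $\boldsymbol\Theta=\mathrm{diag}\{\delta_k\}$. Then

$$\mathbf V=\begin{bmatrix}\mathbf I&\mathbf 0\end{bmatrix}\mathbf G(s_M)\cdots\mathbf G(s_1)\begin{bmatrix}(1+t)\mathbf I\\(1-t)\mathbf I\end{bmatrix},\qquad
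\mathbf G(s)=\begin{bmatrix}\mathbf I-\varepsilon\boldsymbol\Theta-\varepsilon s\boldsymbol\Lambda&\varepsilon\boldsymbol\Theta\\ \varepsilon\boldsymbol\Theta&\mathbf I-\varepsilon\boldsymbol\Theta\end{bmatrix}.$$

Each $\mathbf G(s)$ is symmetric and nonnegative, with unit row sums and a positive diagonal. Thus $\mathbf V$ is nonnegative and, with $\mathbf e=\mathrm{col}\{\mathbf 1,-\mathbf 1\}$,

$$\mathbf V\mathbf 1=\mathbf 1+t\begin{bmatrix}\mathbf I&\mathbf 0\end{bmatrix}\mathbf G(s_M)\cdots\mathbf G(s_1)\,\mathbf e.\tag{4}$$

We call a strategy *normalized* if $\mathbf V\mathbf 1=\mathbf 1$ for all selections. Noise injection and additive decomposition are normalized. The error recursions [1, (24), (47)] presuppose this property for both algorithms.

## IV. Learning Performance Analysis

We use the assumptions of [1] in the following explicit form.

**A1:** The matrices $\mathbf X_n$ are independent over time, and $\mathbf R_k=\mathrm E[\mathbf x_{k,n}\mathbf x_{k,n}^{\mathsf T}]$ is constant and positive definite.

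**A2:** The observation noises have zero mean and finite variance. They are i.i.d. over time and independent across agents.

**A3:** The collections of perturbations and masks used at different times $n$ are i.i.d., with zero mean and finite variance. Correlation within one consensus run is allowed.

**A4:** The matrices $\mathbf S_{n,i}$ are i.i.d. with mean $p\mathbf I$, where $0<p\le1$. The four families in A1–A4 are mutually independent.

**A5:** The term of order $\mu^2$ in the linear part of the second-moment recursion is neglected.

Positive definiteness is implicit in [1], whose proofs require $|1-\mu\lambda|<1$ for every eigenvalue $\lambda$ of every $\mathbf R_k$.

For either strategy, $\mathbf w_{n+1}=\mathbf W_n\boldsymbol\psi_{n+1}+\boldsymbol\xi_n$. Here $\mathbf W_n$ applies the appropriate matrix $\mathbf V$ to each entry. The vector $\boldsymbol\xi_n$ is linear in the perturbations and masks, with coefficients determined by the selections. By (3), the error $\tilde{\mathbf w}_n=\mathbf w^\star_{\rm net}-\mathbf w_n$ obeys

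$$\tilde{\mathbf w}_{n+1}=\mathbf W_n(\mathbf I-\mu\mathbf X_n\mathbf X_n^{\mathsf T})\tilde{\mathbf w}_n+\mathbf u_n,$$

where $\mathbf u_n=\mathbf f_n-\mu\mathbf W_n\mathbf X_n\mathbf v_n-\boldsymbol\xi_n$ and $\mathbf f_n=(\mathbf I-\mathbf W_n)\mathbf w^\star_{\rm net}$.

Let $\mathcal R=\mathrm{blockdiag}\{\mathbf R_k\}$ and $\mathbf D_\mu=\mathbf I-\mu\mathcal R$, and let $\mathbf W$ have the law of $\mathbf W_n$. The quantities $\mathbf W_n$, $\mathbf X_n$, and $\tilde{\mathbf w}_n$ are independent. Therefore the mean $\mathbf m_n=\mathrm E[\tilde{\mathbf w}_n]$ and, under A5, the second moment $\mathbf C_n$ of the error satisfy

$$\mathbf m_{n+1}=\mathrm E[\mathbf W]\mathbf D_\mu\mathbf m_n+\mathbf b,\tag{5}$$

$$\mathbf C_{n+1}=\mathcal T(\mathbf C_n)+\mathbf N_n,\qquad \mathcal T(\mathbf C)=\mathrm E\big[\mathbf W(\mathbf C-\mu\mathcal R\mathbf C-\mu\mathbf C\mathcal R)\mathbf W^{\mathsf T}\big].\tag{6}$$

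The forcing terms are $\mathbf b=\mathrm E[\mathbf f_n]$ and $\mathbf N_n=\mathrm E[\mathbf u_n\mathbf u_n^{\mathsf T}]+\mathbf H_n+\mathbf H_n^{\mathsf T}$, with $\mathbf H_n=\mathrm E[\mathbf W_n\mathbf D_\mu\mathbf m_n\mathbf f_n^{\mathsf T}]$. Thus $\mathbf N_n$ is a fixed affine function of $\mathbf m_n$. The MSD with weight $\boldsymbol\Sigma$ is $\mathrm{trace}(\boldsymbol\Sigma\mathbf C_n)$.

For a normalized strategy, $\mathbf f_n=\mathbf 0$, so $\mathbf b=\mathbf 0$ and $\mathbf N_n$ is constant. Then (5) is [1, (26), (49)], and (6) is the unvectorized form of [1, (38), (60)], up to the value of the constant, which plays no role below.

Let $\rho_k$ be the $k$th row sum of $\mathbf V$, and define

$$\kappa=\max_k\big(\mathrm E[\rho_k^2]\big)^{1/2},\qquad q(\mu)=\max_k\|\mathbf I-\mu\mathbf R_k\|.$$

A normalized strategy has $\kappa=1$. Condition (1) is equivalent to $q(\mu)<1$, and (2) is equivalent to $q(2\mu)<1$.

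**Lemma 1:** Under A1–A4, every square-integrable $\mathbf z$ independent of $\mathbf W$ satisfies

$$\|\mathbf W\mathbf z\|_{\rm ms}\le\kappa\|\mathbf z\|_{\rm ms},\qquad \|\mathbf D_\mu\mathbf z\|_{\rm ms}\le q(\mu)\|\mathbf z\|_{\rm ms}.$$

*Proof:* Let $\mathbf V$ be the matrix acting on entry $j$. Since it is nonnegative, the Cauchy–Schwarz inequality gives

$$(\mathbf W\mathbf z)_{k,j}^2=\Big(\sum_lV_{kl}z_{l,j}\Big)^2\le\rho_k\sum_lV_{kl}z_{l,j}^2.$$

For every $j$, the indicators $s_1,\dots,s_M$ are independent Bernoulli$(p)$ variables, so the law of $\mathbf V$ does not depend on $j$. Taking expectations and summing over $j$ yields

$$\mathrm E\|(\mathbf W\mathbf z)_k\|^2\le\sum_l\mathrm E[\rho_kV_{kl}]\,\mathrm E\|\mathbf z_l\|^2\le\mathrm E[\rho_k^2]\,\|\mathbf z\|_{\rm ms}^2.$$

The second inequality of the lemma holds block by block. ■

### A. First-Order Convergence Analysis

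**Theorem 1:** Let A1–A4 hold. If $\kappa q(\mu)<1$, then $\mathbf m_n$ converges from every initial value to a limit satisfying

$$\|\mathbf m_\infty\|_{\rm ms}\le\frac{\|\mathbf b\|_{\rm ms}}{1-\kappa q(\mu)}.$$

In particular, (1) implies $\mathbf m_n\to\mathbf 0$ for every normalized strategy. If the strategy is normalized and all $\mathbf R_k$ are equal, then (1) is also necessary for convergence from every initial value.

*Proof:* For deterministic $\mathbf z$, Jensen's inequality and Lemma 1 give

$$\|\mathrm E[\mathbf W]\mathbf D_\mu\mathbf z\|_{\rm ms}\le\|\mathbf W\mathbf D_\mu\mathbf z\|_{\rm ms}\le\kappa q(\mu)\|\mathbf z\|_{\rm ms}.$$

Thus (5) is a contraction, and its fixed point obeys the stated bound. For necessity, let every block of $\mathbf m_0$ be the same eigenvector for $\lambda_{\max}$. Then $\mathbf m_n=(1-\mu\lambda_{\max})^n\mathbf m_0$, which has no limit if $\mu\ge2/\lambda_{\max}$. ■

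*Remark 1:* For noise injection with arbitrary $\mathbf R_k$, condition (1) is necessary if convergence is required for *all* weights $\mathbf A$, since $\mathbf A=\mathbf I$ gives $\mathbf m_n=\mathbf D_\mu^n\mathbf m_0$. This is the form of the corresponding equivalence in [6].

For fixed weights, the "only if" in [1, Theorem 1] is false. Take $K=2$, all $a_{lk}=1/2$, $M=1$, $p=1/2$, $\mathbf R_1=\mathbf I$, $\mathbf R_2=3\mathbf I$, and $\mu=0.7>2/\lambda_{\max}$. On each entry, (5) acts by

$$\begin{bmatrix}0.75&0.25\\0.25&0.75\end{bmatrix}\begin{bmatrix}0.3&0\\0&-1.1\end{bmatrix}.$$

The absolute row sums of this product are $0.5$ and $0.9$, so $\mathbf m_n\to\mathbf 0$.

### B. Second-Order Convergence Analysis

**Theorem 2:** Let A1–A5 hold. If $\kappa^2q(2\mu)<1$ and $\mathbf N_n$ converges, then the solution of (6) converges from every initial value. In particular, under (2), every weighted MSD of a normalized strategy converges to a finite limit.

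*Proof:* Put $\mathbf D=\mathbf D_{2\mu}$ and $c=\kappa^2q(2\mu)$. We use the identity

$$\mathbf C-\mu\mathcal R\mathbf C-\mu\mathbf C\mathcal R=\tfrac12(\mathbf D\mathbf C+\mathbf C\mathbf D).\tag{7}$$

For square-integrable $\mathbf z,\mathbf z'$, with $\mathbf W$ drawn independently of the pair, it gives

$$\mathcal T\big(\mathrm E[\mathbf z\mathbf z'^{\mathsf T}]\big)=\tfrac12\mathrm E\big[(\mathbf W\mathbf D\mathbf z)(\mathbf W\mathbf z')^{\mathsf T}\big]+\tfrac12\mathrm E\big[(\mathbf W\mathbf z)(\mathbf W\mathbf D\mathbf z')^{\mathsf T}\big].$$

In each term, Lemma 1 bounds the product of the norms of the two factors by $c\|\mathbf z\|_{\rm ms}\|\mathbf z'\|_{\rm ms}$.

Start from standard basis vectors $\mathbf z_0,\mathbf z_0'$. By induction, $\mathcal T^n(\mathbf z_0\mathbf z_0'^{\mathsf T})$ is an average of $2^n$ matrices $\mathrm E[\mathbf z\mathbf z'^{\mathsf T}]$ with $\|\mathbf z\|_{\rm ms}\|\mathbf z'\|_{\rm ms}\le c^n$. By Cauchy–Schwarz, its entries have modulus at most $c^n$. The matrices $\mathbf z_0\mathbf z_0'^{\mathsf T}$ form a basis, so $\mathcal T^n=O(c^n)$. Dominated convergence now gives

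$$\mathbf C_n=\mathcal T^n(\mathbf C_0)+\sum_{i=0}^{n-1}\mathcal T^i(\mathbf N_{n-1-i})\longrightarrow\sum_{i\ge0}\mathcal T^i(\mathbf N_\infty).\qquad■$$

*Remark 2:* The proof places no condition on the joint law of different entries of $\mathbf S_{n,i}$. The second moments evaluated in [1] correspond to $\mathrm E[\mathbf S\otimes\mathbf S]=p\mathbf I$. This holds when all entries are shared or withheld together, but not when a nonempty proper subset is selected. Theorem 2 covers both models.

*Remark 3:* Like [1, Theorems 2 and 4], Theorem 2 concerns the recursion obtained under A5. The range (2) is not valid in general without that approximation. For a single agent with a scalar standard Gaussian input, the exact second-moment factor is $1-2\mu+3\mu^2$, which exceeds one for $\mu>2/3$.

### C. Analysis of the Multiplicative Split

The proof for normalized strategies is complete. For $t\neq0$, the last term in (4) need not vanish after finitely many iterations. The next result shows that this invalidates the sufficiency claims of [1, Theorems 3 and 4].

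**Proposition 1:** Let A1–A4 hold for the decomposition strategy, with $\delta_k=\delta$ and $\mathbf R_k=\mathbf I$ for all $k$, and with $\mathbf w^\star\ne\mathbf 0$. Suppose that

$$g=1+t(1-2\varepsilon\delta)^M>1,\qquad 0<\mu<\tfrac12(1-g^{-2}).$$

Then (1) and (2) hold, but the mean error diverges from $\mathbf w_0=\mathbf 0$, and $\mathcal T$ has an eigenvalue greater than one.

*Proof:* Conditions (1) and (2) hold because $\lambda_{\max}=1$ and $\mu<1/2$. Since $\boldsymbol\Lambda\mathbf 1=\mathbf 0$, we have $\mathbf G(s)\mathbf e=(1-2\varepsilon\delta)\mathbf e$. By (4), $\mathbf W\mathbf w^\star_{\rm net}=g\,\mathbf w^\star_{\rm net}$ for every selection. Hence $\mathbf w^\star_{\rm net}\mathbf w^{\star\mathsf T}_{\rm net}$ is an eigenvector of $\mathcal T$ with eigenvalue $g^2(1-2\mu)>1$.

By (3), $\mathrm E[\mathbf w_n]=c_n\mathbf w^\star_{\rm net}$, where $c_0=0$ and $c_{n+1}=g(1-\mu)c_n+g\mu$. Since $g^2(1-\mu)^2>g^2(1-2\mu)>1$, we obtain $c_n\to\infty$. ■

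With the sign $t>0$ of [1, (46)], we have $g>1$ on every network and for every $M$ whenever $\varepsilon\delta<1/2$. With $t<0$, an admissible example is $K=2$, $\gamma_{12}=1/4$, $\delta=3/4$, $\varepsilon=4/5$, and $M$ odd. The unstable eigenvalues belong to the linear parts of (5) and (6), so the recursions [1, (49), (60)] are unstable as well.

In these examples, no fixed $M$ serves all small step sizes. A general positive result must therefore let $M$ depend on $\mu$.

**Theorem 3:** Let A1–A4 hold for the decomposition strategy. There is a $\sigma\in(0,1)$, depending only on $\mathbf G(1)$, for which the following holds with

$$d=|t|\sqrt{2K}\,(1-p+p\sigma^2)^{M/2}.$$

If $(1+d)q(\mu)<1$, then $\mathbf m_n$ converges and

$$\|\mathbf m_\infty\|_{\rm ms}\le\frac{d\,\|\mathbf w^\star\|}{1-(1+d)q(\mu)}.$$

If, in addition, A5 holds and $(1+d)^2q(2\mu)<1$, then every weighted MSD converges. For fixed $\mu$ and all sufficiently large $M$, (1) implies the first condition on $d$, and (2) implies both.

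*Proof:* The matrices $\mathbf G(s)$ are symmetric and stochastic. They therefore have norm at most one and preserve the subspace $\mathbf 1^\perp$, which contains $\mathbf e$. The matrix $\mathbf G(1)$ is irreducible because the network is connected and all $\delta_k>0$. By the Perron–Frobenius theorem [10, Ch. 8], an irreducible stochastic matrix with positive diagonal has $1$ as a simple eigenvalue, and all its other eigenvalues have modulus below one. Thus the norm of $\mathbf G(1)$ on $\mathbf 1^\perp$ is at most some $\sigma\in(0,1)$.

Equation (4) gives $|\rho_k-1|\le|t|\sqrt{2K}\,\sigma^{s_1+\dots+s_M}$, so $\mathrm E[(\rho_k-1)^2]\le d^2$. Consequently $\kappa\le1+d$. The $k$th block of $\mathbf b$ is $(1-\mathrm E[\rho_k])\mathbf w^\star$, so $\|\mathbf b\|_{\rm ms}\le d\|\mathbf w^\star\|$. Theorem 1 proves the first claim. Convergence of $\mathbf m_n$ implies that of $\mathbf N_n$, so Theorem 2 proves the second. The last claim follows because $d\to0$ as $M\to\infty$. ■

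## V. Conclusions

Under A1–A4, and A5 at second order, the convergence of normalized PPDL strategies follows from two facts. Random entrywise averaging does not increase the largest mean-square error among the agents, and the second-order adaptation step is a symmetrized first-order step of twice the size. The latter fact also explains the factor of two between (1) and (2). The necessity claim and the multiplicative split of [1] require the corrections given above. An additive split retains both step-size ranges for any number of consensus iterations.

## References

[1] V. C. Gogineni, A. Moradi, N. K. D. Venkategowda, and S. Werner, "Communication-efficient and privacy-aware distributed learning," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 9, pp. 705–720, 2023.

[2] R. Arablouei, S. Werner, Y.-F. Huang, and K. Doğançay, "Distributed least mean-square estimation with partial diffusion," *IEEE Trans. Signal Process.*, vol. 62, no. 2, pp. 472–484, 2014.

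[3] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, vol. 62, no. 2, pp. 753–765, 2017.

[4] Y. Wang, "Privacy-preserving average consensus via state decomposition," *IEEE Trans. Autom. Control*, vol. 64, no. 11, pp. 4711–4716, 2019.

[5] A. Moradi, N. K. D. Venkategowda, S. P. Talebi, and S. Werner, "Privacy-preserving distributed Kalman filtering," *IEEE Trans. Signal Process.*, vol. 70, pp. 3074–3089, 2022.

[6] A. H. Sayed, "Diffusion adaptation over networks," in *Academic Press Library in Signal Processing*, vol. 3, Elsevier, 2013. Also arXiv:1205.4220.

[7] R. Arablouei, S. Werner, K. Doğançay, and Y.-F. Huang, "Analysis of a reduced-communication diffusion LMS algorithm," *Signal Process.*, vol. 117, pp. 355–361, 2015.

[8] J. Chen and A. H. Sayed, "Diffusion adaptation strategies for distributed optimization and learning over networks," *IEEE Trans. Signal Process.*, vol. 60, no. 8, 2012. Also arXiv:1111.0034.

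[9] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part I: Modeling and stability analysis," *IEEE Trans. Signal Process.*, vol. 63, no. 4, 2015. Also arXiv:1312.5434.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
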